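# The Price of Local Learning for Covariate Selection in Nonparametric Causal Effect Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Local methods for covariate selection discard every variable outside the Markov blankets of the treatment and the outcome. Li et al. (2025) proved that, for pretreatment covariates, this loses nothing in identification. We determine what it loses in data. Suppose that the variables are binary, the two blankets contain $b$ covariates, and a global search can certify an adjustment set of size $k$. Then $O(2^k)$ samples suffice for a global method. We prove that the optimal sample size $N$ for a local method satisfies
$$\log_2 N=\frac{b+k}{2}-\Theta\!\left(\frac{b}{2^k}\right)\pm O(\log b).$$
Methods that estimate from the outcome's blanket alone, including that of Li et al., need $2^b/b^{O(1)}$ samples even when $k=1$. For small $k$, their sample size can therefore be reduced by at least a square root, but it remains exponential. The lower bound holds for every estimator, even if the graph is known. We also construct models on which global search needs $O(b^2)$ independence tests and every sound and complete local search needs $\Omega(2^b)$.

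## 1 Introduction

Covariate adjustment is the most common way to estimate the effect of a treatment $X$ on an outcome $Y$ from observational data (Pearl, 2009). When the causal graph is unknown and some variables are latent, the adjustment set must itself be learned. Entner et al. (2013) gave sound and complete rules for this task when the covariates precede the treatment. Their EHS method searches among all observed covariates.

Several methods replace this global search by a local one (Cheng et al., 2022; Maasch et al., 2024). The LSAS algorithm of Li et al. (2025) does so without losing completeness. It performs its tests inside the Markov blankets $MB(X)$ and $MB(Y)$, and it adjusts for a subset of $MB(Y)$. Liu et al. (2026) remove the pretreatment assumption and adjust for a subset of $MB(X)$.

Completeness guarantees that the blankets contain some valid adjustment set. However, a much smaller one may lie just outside them. Existing lower bounds do not measure this loss. The bounds on independence tests of Akbari et al. (2021) and Franquesa Monés et al. (2026), and the bound on samples of Zeng et al. (2024), use instances that are hard even when all observed variables are available. We need instances that are easy globally and hard for every use of the local variables.

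We make the following contributions, with $b$ and $k$ as in the abstract.

1. We prove that locality can cost exponentially many tests and samples, even when a single binary covariate is a certified adjustment set (Theorems 1–3).
2. We give a local algorithm that matches the sample lower bound in its leading exponent and in the order of its second term (Theorem 4). For fixed $k$, it can succeed with exponentially fewer samples than any valid local adjustment set has strata.

| Variables used for estimation | $\log_2$ of the optimal sample size |
|---|---|
| All covariates, as in EHS | at most $k+O(1)$ |
| Both Markov blankets | $\frac{b+k}{2}-\Theta(b2^{-k})\pm O(\log b)$ |
| The outcome's blanket, as in LSAS | $b\pm O(\log b)$ |

## 2 Preliminaries

### 2.1 Definitions and Notations

**Graph.** A structural causal model has a DAG over $X$, $Y$, observed covariates $\mathbf O$ and latent variables. Let $\mathcal G$ be its latent projection onto $\mathbf O\cup\{X,Y\}$, an acyclic directed mixed graph. A *collider path* is a path whose interior nodes are all colliders. A single edge counts as one. We write $An(\mathbf K)$ for the ancestors of $\mathbf K$, including $\mathbf K$, and $\perp$ for conditional independence.

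**Markov Blanket.** $MB(V)$ is the set of observed variables that are dependent on $V$ given all other observed variables. Under faithfulness, these are the nodes joined to $V$ by a collider path in $\mathcal G$. Put
$$\mathbf B=\big(MB(X)\cup MB(Y)\big)\setminus\{X,Y\}.$$

### 2.2 Adjustment Set

We keep the assumptions of Li et al. (2025). The distribution is Markov and faithful, $Y$ is not an ancestor of $X$, and neither is an ancestor of a covariate. Thus $Y$ has no children in $\mathcal G$, and the only possible child of $X$ is $Y$.

Let $\mathcal G'$ be $\mathcal G$ without the edge $X\to Y$. A set $\mathbf Z\subseteq\mathbf O$ is *admissible* if it m-separates $X$ and $Y$ in $\mathcal G'$. For such a set, the back-door formula gives
$$\psi_x:=E[Y\mid do(x)]=\sum_{\mathbf z}\Pr(\mathbf z)\,E[Y\mid x,\mathbf z].\tag{1}$$
The average causal effect is $\tau=\psi_1-\psi_0$.

**Definition 1 (Certificate).** A *certificate of size* $|\mathbf Z|$ is a pair $(S,\mathbf Z)$, with $\mathbf Z\subseteq\mathbf O$ and $S\in\mathbf O\setminus\mathbf Z$, such that $S\not\perp Y\mid\mathbf Z$ and $S\perp Y\mid\mathbf Z\cup\{X\}$.

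We use two published facts.

- If $(S,\mathbf Z)$ is a certificate, then $X$ is an ancestor of $Y$ and $\mathbf Z$ is admissible (Entner et al., 2013).
- If a certificate exists, then one exists with $S\in MB(X)\setminus\{Y\}$ and $\mathbf Z\subseteq MB(Y)\setminus\{X\}$ (Li et al., 2025, Theorems 2–4). LSAS finds it by enumeration.

### 2.3 Problem Definition

For $b\ge3$ and $1\le k\le b$, let $\mathcal M(b,k)$ be the class of models that satisfy the assumptions above and the following conditions:

- the observed variables are binary and have a positive joint distribution;
- overlap holds, in the form $1/10\le\Pr(X=1\mid\mathbf O)\le9/10$;
- $|\mathbf B|\le b$;
- some certificate has size at most $k$.

A learner is told $b$, $k$ and the two blankets. It has an exact independence oracle and i.i.d. samples, and it may be randomized. A *global* learner may use all observed variables. A *local* learner may test and sample only $\mathbf B\cup\{X,Y\}$. An *outcome-local* learner is a local learner whose samples contain only $MB(Y)\cup\{Y\}$. LSAS with oracle tests is outcome-local.

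**Task.** On every model in $\mathcal M(b,k)$, estimate $\tau$ within $1/20$ with probability at least $2/3$. Let $N_{\rm all}(b,k)$, $N_{XY}(b,k)$ and $N_Y(b,k)$ be the least positive sample sizes with which the three kinds of learner can do this. These definitions place no limit on tests or computation.

The following standard bound is our baseline.

**Lemma 1 (Stratification).** Given a set $\mathbf Z$ that satisfies (1), $O(2^{|\mathbf Z|})$ samples suffice for the task. Hence $N_{\rm all}(b,k)=O(2^k)$ and $N_Y(b,k)=O(2^b)$.

## 3 The Price of Local Search

We first state the lower bounds and then give the algorithm. The proofs are in Appendix B. All implied constants are absolute.

### 3.1 Lower Bounds

We begin with the cost of establishing that an effect exists.

**Theorem 1 (Independence Tests).** Consider a local learner that uses only the oracle. Suppose that it announces an effect with probability at least $2/3$ on every model in $\mathcal M(b,1)$. Suppose also that it does so with probability at most $1/3$ whenever $X$ is not an ancestor of $Y$. Then its worst-case number of tests on $\mathcal M(b,1)$ is at least $(2^{b-1}-2)/3$, even if it may test sets of variables.

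The hard models have $b+1$ covariates. A global search in order of increasing $|\mathbf Z|$ therefore finds a certificate in $O(b^2)$ tests. The $O(b2^b)$ tests of LSAS are optimal for local learners up to a factor $O(b)$, even on these globally easy models.

Our main lower bound concerns samples.

**Theorem 2 (Samples from Both Blankets).** We have
$$\log_2N_{XY}(b,k)\ \ge\ \frac{b+k}{2}-\frac{12\,b}{2^k}-O(\log b),$$
and $N_{XY}(b,1)=\Omega(2^{b/4})$. These bounds hold even if there are no latent variables, the DAG is given, and the learner only has to find the sign of an effect with $|\tau|\ge0.07$.

For $k=\lceil\log_2(12b)\rceil$, the hard models have only $k$ covariates outside the blankets. Discarding these $O(\log b)$ variables raises the sample size from $O(b)$ to $2^{b/2}/b^{O(1)}$.

**Example 1.** Let $\mathbf Q$ and $\mathbf P$ each contain $m$ covariates, and consider
$$S\to X\to Y,\qquad X\leftarrow\mathbf Q\leftarrow\mathbf C\to\mathbf P\to Y,$$
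where an arrow between groups stands for all edges between them. Here $(S,\mathbf C)$ is a certificate, $\mathbf C$ lies outside both blankets, and $b=2m+1$. Every admissible subset of $\mathbf B$ contains all of $\mathbf Q$ or all of $\mathbf P$.

The size of these sets does not by itself prove Theorem 2, because an estimator can use both groups together. View each sample as an edge joining its value of $\mathbf Q$ to its value of $\mathbf P$. Paths and cycles in this graph carry information about $\mathbf C$. We construct two families of models with opposite effects for which every small connected component has the same likelihood.

**Remark 1.** When $k\le\log_2(12b)$, the hard DAGs have the form in Example 1, with additional edges inside the groups. We may insert a chain of copies above each variable of $\mathbf Q$ and $\mathbf P$ before the final perturbation in the proof. Copies add no information and move $\mathbf C$ arbitrarily far away. In this range, Theorem 2 thus also covers learners that take blankets of blankets any fixed number of times.

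Restricting estimation to the outcome's blanket costs more.

**Theorem 3 (Samples from the Outcome's Blanket).** For every $k\ge1$, $N_Y(b,k)\ge2^b/b^{O(1)}$.

Hence no estimator based on the set selected by LSAS improves on Lemma 1 by more than a polynomial factor in the worst case.

### 3.2 The Two-Blanket Balancing Algorithm

For sets of covariates, write $\mathbf Q\succeq\mathbf P$ if
$$X\perp\mathbf P\setminus\mathbf Q\mid\mathbf Q\qquad\text{and}\qquad Y\perp\mathbf Q\setminus\mathbf P\mid\mathbf P\cup\{X\}.$$
The first condition makes the right side of (1) equal for $\mathbf Q$ and $\mathbf Q\cup\mathbf P$. The second makes it equal for $\mathbf P$ and $\mathbf Q\cup\mathbf P$. So if either set satisfies (1), both do (see Pearl and Paz, 2014).

Put
$$r=2^k,\qquad\beta=\frac{b+k}{2},\qquad\Delta=\frac{\beta}{16r+10}.$$

**Algorithm 1 (Two-Blanket Balancing).**

1. Find a certificate $(S,\mathbf D)$ with LSAS.
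2. While some $V\in\mathbf D$ satisfies $X\perp V\mid\mathbf D\setminus\{V\}$ or $Y\perp V\mid(\mathbf D\setminus\{V\})\cup\{X\}$, delete $V$ from $\mathbf D$.
3. List all pairs $(\mathbf Q,\mathbf P)$ of subsets of $\mathbf B$ with $\mathbf Q\succeq\mathbf D$, $\mathbf D\succeq\mathbf P$ and $\mathbf Q\succeq\mathbf P$.
4. If $\Delta<8$, or if some listed set has size at most $\beta-\Delta$, apply Lemma 1 to a smallest listed set.
5. Otherwise, for each treatment arm, select a listed pair and weights depending on $\mathbf Q$ that balance the distribution of $\mathbf P$. Estimate the weighted outcome means and return their difference. Appendix B.5 specifies this step.

In Step 5 there are too few samples to learn the weights stratum by stratum. Instead, we describe the weights by $r$ polynomial coefficients. Both their imbalance and the weighted outcome mean are then functions of $O(r)$ numbers, which can be estimated by counting paths in the sample graph.

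**Theorem 4 (Sample Size of Algorithm 1).** Algorithm 1 is local and solves the task with $O(b2^b)$ tests and $O(b^2\,2^{\beta-\Delta})$ samples.

Since $\Delta\ge b2^{-k}/42$, Theorems 2 and 4 give the following characterization.

**Corollary 1 (The Price of Locality).**
$$\frac{b+k}{2}-\frac{12\,b}{2^k}-O(\log b)\ \le\ \log_2N_{XY}(b,k)\ \le\ \frac{b+k}{2}-\frac{b}{42\cdot2^k}+O(\log b).$$

For $k\ge\log_2b$, the optimal local sample size is the geometric mean of $2^k$ and $2^b$, up to a factor polynomial in $b$. As $b\to\infty$, its logarithm is $(1+o(1))(b+k)/2$ if and only if $k\to\infty$.

## 4 Limitations and Future Work

The constants in the term $b2^{-k}$ do not match. For $k=1$, we show only that the coefficient of $b$ lies between $1/4$ and $1/2-1/84$. We have not optimized the polynomial factors, and those in Theorems 2 and 3 are large.

The sample lower bounds use unrestricted conditional probability tables. They do not apply to linear or other parametric models. The upper bounds assume oracle tests, as does the completeness theorem for LSAS. Charging for the samples used by those tests would require a quantitative faithfulness assumption, and we leave that version open.

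## 5 Conclusion

The two Markov blankets suffice to identify an effect that global search can certify, but using only them can cost exponentially many tests and samples. The test count of LSAS is nearly optimal among local methods. Its worst-case sample size can be reduced from about $2^b$ to about $2^{(b+k)/2}$, and the remaining saving in the exponent is of order exactly $b2^{-k}$, up to logarithmic terms.

## Appendix A. Related Work

**Sample complexity.** The closest result is due to Zeng et al. (2024). For one unrestricted confounder with $d$ values and $N$ samples, they bound the minimax squared error above by order $d^2/N^2+1/N$ and below by order $d^2/(N\log N)^2+1/N$. Theorem 3 is essentially this phenomenon placed in a suitable graph. Theorem 2 does not follow from it. There, the confounding must pass through a small set, and the learner sees the variables on both sides of that set. Theorem 4 shows that this structure can lower the exponent.

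**Independence tests.** Akbari et al. (2021) and Franquesa Monés et al. (2026) prove exponential lower bounds for structure learning. Hiding one separating set among exponentially many candidates is standard in that literature. Theorem 1 uses it in models that also have a small global certificate.

**Techniques.** The following ideas come from earlier work.

- Moment matching is the usual route to lower bounds on large alphabets (Wu and Yang, 2016). Our tilted prior follows the coupling of Edwards and Sokal (1988).
- Adjustment sets are studied as vertex separators by van der Zander et al. (2019) and Smucler et al. (2022). The pruning in Step 2 is of the kind used by de Luna et al. (2011).
- Splitting frequent values is due to Diakonikolas and Kane (2016).
- Combining polynomial approximation with unbiased path statistics follows Kong and Valiant (2018), and is related to the higher-order estimators of Robins et al. (2008).
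- Balancing weights (Zubizarreta, 2015) and the use of two proxies for a confounder (Miao et al., 2018) are established ideas. Our bound needs no lower bound on the singular values of the proxy matrix.

## Appendix B. Proofs

We use the following result of Meek (1995). For a DAG on binary variables, the conditional probability tables that give an unfaithful distribution form a set of Lebesgue measure zero. Any tables can therefore be made positive and faithful by an arbitrarily small perturbation.

### B.1 Proof of Lemma 1

Take two batches of $N$ samples. From the first, estimate $\mu_x(\mathbf z)=E[Y\mid x,\mathbf z]$ by the sample mean, or by $1/2$ if the count $n_{x\mathbf z}$ is zero. By overlap, the mean squared error is at most
$$E\,\frac1{2(n_{x\mathbf z}+1)}\le\frac{5}{N\Pr(\mathbf z)}.$$
Let $\hat\tau$ be the average of $\hat\mu_1(\mathbf Z)-\hat\mu_0(\mathbf Z)$ over the second batch. Then
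$$E|\hat\tau-\tau|\le2\sqrt{5\cdot2^{|\mathbf Z|}/N}+1/\sqrt N,$$
and Markov's inequality proves the first claim. The other two follow by applying it to a smallest global certificate and to the certificate found by LSAS. ∎

### B.2 Proof of Theorem 1

Fix a set $\mathbf A$ of $b-1$ covariates. For each partition $\mathbf A=\mathbf P\cup\mathbf W$ into nonempty parts, define a DAG $\mathcal D_{\mathbf P}$, with $U$ latent, by
$$C\to S\to X\to Y,\qquad C\to\mathbf P\to Y,\qquad\{S\}\cup\mathbf P\to\mathbf W,\qquad\mathbf W\leftarrow U\to Y.$$
Define $\mathcal D_0$ by a complete DAG on $\mathbf A\cup\{S\}$, all edges from this set to $Y$, the edges $S\to X\leftarrow U\to Y$, and an isolated node $C$. Give each DAG faithful positive tables that satisfy overlap.

In all these models, $MB(X)\cup\{X\}=MB(Y)\cup\{Y\}=\mathbf A\cup\{S,X,Y\}$. In $\mathcal D_{\mathbf P}$, the pair $(S,\{C\})$ is a certificate, so the model belongs to $\mathcal M(b,1)$. In $\mathcal D_0$, $X$ is not an ancestor of $Y$.

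Consider a local test with conditioning set $\mathbf K$. Apart from $(S,Y)$ and the pairs $(X,V)$ with $V\in\mathbf A$, every pair of local variables is adjacent or has $C$ or $U$ as a common parent. Such pairs are always dependent.

**Case 1: $(X,V)$ with $V\in\mathbf A$.** If $S\notin\mathbf K$, a path through $S$ is open. If $Y\in\mathbf K$, a path with collider $Y$ is open. Otherwise every path is blocked at $S$ or at $Y$. This holds in all the models.

**Case 2: $(S,Y)$.** They are adjacent in $\mathcal D_0$. In $\mathcal D_{\mathbf P}$, consider the paths
$$S\to X\to Y,\qquad S\leftarrow C\to P_i\to Y,\qquad S\to W_j\leftarrow U\to Y.$$
Blocking all of them forces $\mathbf K=\mathbf P\cup\{X\}$. This set does separate $S$ from $Y$, because every path reaches $Y$ through $X$, through a member of $\mathbf P$, or through a childless collider $W_j$ followed by $U$.

Two sets are d-separated exactly when all their pairs are. Hence any local test has the same answer in $\mathcal D_0$ and $\mathcal D_{\mathbf P}$ unless it conditions on exactly $\mathbf P\cup\{X\}$.

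Suppose the learner uses at most $q$ tests on $\mathcal M(b,1)$. Run it on $\mathcal D_0$ and $\mathcal D_{\mathbf P}$ with the same random bits. The runs coincide unless one of the first $q$ tests on $\mathcal D_0$ conditions on $\mathbf P\cup\{X\}$. This event must have probability at least $1/3$. Summing over the $2^{b-1}-2$ choices of $\mathbf P$ gives $q\ge(2^{b-1}-2)/3$. ∎

### B.3 Proof of Theorem 2

We first choose the values of the confounder outside the blankets, which we call *colors*.

**Definition 2 (Design).** Let $\ell\ge1$ and $\Lambda=(36\ell)^6$. An *$\ell$-design* is a set of at most $\Lambda$ colors $c$, with a probability vector $(p_c)$, signs $\sigma_c\in\{\pm1\}$ and positive weights $w_c(0),w_c(1)$. Writing $w_c=w_c(0)+w_c(1)$, we require:

- **(D1)** $1/4\le w_c(1)/w_c\le1/2$, $\ p_c\ge1/\Lambda$ and $1/\Lambda\le w_c\le3$.
- **(D2)** $\sum_c\sigma_c\,p_c^{\,v}\,w_c(1)^i\,w_c(0)^{t-i}=0$ for all integers $1\le i\le t\le\ell$ and $2\le v\le t+1$.
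- **(D3)** $\sum_c\sigma_cp_c^2w_c\ge0.19\sum_cp_c^2w_c$.

Condition (D2) will hide the sign of the effect from a component with $v$ vertices and $t$ samples, of which $i$ are treated. Condition (D3) will keep the effect large.

**Lemma 2.** There is a $1$-design with two colors. For every $\ell\ge1$, there is an $\ell$-design with $12\ell$ colors.

*Proof.* For the first claim, take $\sigma_\pm=\pm1$, $p_\pm=w_\pm(1)=1/2$, $w_+(0)=3/2$ and $w_-(0)=1/2$.

For the second, put $M=3\ell$. For $0\le j<M$, define the nodes
$$z_{j,+}=\sin^2\frac{j\pi+\pi/6}{M},\qquad z_{j,-}=\sin^2\frac{j\pi+\pi/2}{M}.$$
They lie in $[1/(9M^2),1]$. If $f$ is a polynomial of degree less than $M$, then $f(\sin^2u)$ is a combination of frequencies $e^{2\mathrm ilu}$ with $|l|<M$. Summing over $j$ cancels all those with $l\ne0$, so
$$\sum_jf(z_{j,+})=\sum_jf(z_{j,-}).\tag{2}$$
The classical identity $\sum_{j=0}^{M-1}\sin^{-2}\frac{j\pi+\phi}{M}=M^2\sin^{-2}\phi$ gives
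$$\sum_j\frac1{z_{j,+}}=4M^2,\qquad\sum_j\frac1{z_{j,-}}=M^2.\tag{3}$$

Let $a=1/(900M^2)$. A color is a triple $c=(j,\pm,e)$ with $e\in\{0,1\}$. With $z=z_{j,\pm}$, set
$$A_c=ez+a,\qquad B_c=ez+3a,\qquad g_c=\frac1{zA_c},\qquad G=\sum_cg_c,$$
$$p_c=\frac{g_c}{G},\qquad w_c(1)=\frac{A_c}{g_c},\qquad w_c(0)=\frac{B_c}{g_c},\qquad\sigma_c=\pm(-1)^e.$$

For (D1), $A_c/(A_c+B_c)$ lies in $[1/4,1/2]$. Also $g_c\ge1/2$, and $G\le10M^2/a=9000M^4$ by (3). Finally, $w_c=zA_c(A_c+B_c)$ lies between $4a^2/(9M^2)\ge1/\Lambda$ and $3$.

For (D2), let $\varphi(y)=(y+a)^{t-v+i}(y+3a)^{t-i}$. This is a polynomial, because $t-v\ge-1$ and $i\ge1$. The sum in (D2) equals
$$G^{-v}\sum_j\big(f(z_{j,+})-f(z_{j,-})\big),\qquad f(z)=z^{t-v}\big(\varphi(0)-\varphi(z)\big).$$
Since $z$ divides $\varphi(0)-\varphi(z)$, the function $f$ is a polynomial. Its degree is at most $3t-2v<M$, so the sum vanishes by (2).

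For (D3), $G^2p_c^2w_c=(A_c+B_c)/(zA_c)$. This equals $4/z$ when $e=0$, and lies in $[2/z,2.02/z]$ when $e=1$. By (3), its signed sum is at least $12M^2-6.08M^2$ and its unsigned sum is at most $30.1M^2$. The ratio exceeds $0.19$. ∎

**The models.** Fix an $\ell$-design with at most $2^h$ colors, and integers $s,m\ge0$. Take groups $\mathbf T,\mathbf C,\mathbf Q,\mathbf P$ of $s,h,m,m$ binary covariates, and one more covariate $S$. Put a complete DAG inside each group, and add
$$\mathbf T\to\mathbf C,\qquad\mathbf T\cup\mathbf C\to\mathbf Q\cup\mathbf P,\qquad\mathbf T\cup\mathbf Q\cup\{S\}\to X,\qquad\mathbf T\cup\mathbf P\cup\{X\}\to Y.\tag{4}$$
For a faithful distribution, $\mathbf B=\mathbf T\cup\mathbf Q\cup\mathbf P\cup\{S\}$, and $(S,\mathbf T\cup\mathbf C)$ is a certificate.

Let $d=2^{s+m}$. Call the $d$ values $(\mathbf t,\mathbf q)$ *left cells* and the $d$ values $(\mathbf t,\mathbf p)$ *right cells*. A *coloring* $\chi$ assigns a color to each of the $2d$ cells. Let $f_c(\chi)$ be the fraction of triples $(\mathbf t,\mathbf q,\mathbf p)$ whose two cells both have color $c$, and let
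$$W(\chi)=\sum_cf_c(\chi)\,w_c\le3.$$
When $W(\chi)>0$, define for each $\eta\in\{\pm1\}$ a distribution by
$$\Pr(\mathbf t,\mathbf q,\mathbf p,\mathbf C=c,X=x)=\frac{\mathbf 1\{\text{both cells have color }c\}\;w_c(x)}{2^{s+2m}\,W(\chi)}.$$
Let $Y$ be a fair coin if $X=0$, and let $Y=(1+\eta\sigma_c)/2$ if $X=1$. Let $S$ be an independent fair coin.

This distribution factorizes according to (4). Given $(\mathbf T,\mathbf C)$, the groups $\mathbf Q$ and $\mathbf P$ are independent. The mechanism of $X$ reads $c$ from the left cell, and that of $Y$ reads it from the right cell. The causal effect is
$$\tau_{\chi,\eta}=\frac{\eta}{2W(\chi)}\sum_c\sigma_cf_c(\chi)\,w_c.$$

**Lemma 3.** If $1\le N\le d^{\ell/(\ell+1)}/\Lambda^6$, there is a prior $\nu$ on colorings with $W>0$ such that:

- **(a)** with probability at least $0.99$, $\eta\,\tau_{\chi,\eta}\ge0.08$ for both $\eta$;
- **(b)** the two $\nu$-mixture laws of $N$ samples of $(\mathbf T,\mathbf Q,\mathbf P,S,X,Y)$, for $\eta=\pm1$, are within total variation distance $0.02$.

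*Proof.* Let $\nu_0$ color the cells independently according to $(p_c)$, and set
$$\nu(\chi)=\frac{\nu_0(\chi)\,W(\chi)^N}{E_{\nu_0}W^N}.$$
Call $\chi$ *good* if $|f_c(\chi)-p_c^2|\le p_c^2/100$ for every $c$.

Under $\nu_0$, $f_c$ has mean $p_c^2$, and recoloring one cell changes it by at most $1/d$. McDiarmid's inequality and $d\ge N\Lambda^6$ give
$$\nu_0(\text{not good})\le2\Lambda\exp\!\big(-d/(10^4\Lambda^4)\big)\le2\Lambda e^{-N\Lambda}.$$
By Jensen's inequality and (D1), $E_{\nu_0}W^N\ge\Lambda^{-3N}$. Therefore
$$\nu(\text{not good})\le(3\Lambda^3)^N\,2\Lambda e^{-N\Lambda}\le0.01.$$
For a good coloring, (D3) gives $\eta\,\tau_{\chi,\eta}\ge0.18/2.02>0.08$. This proves (a).

For (b) we may ignore $S$. Regard each sample as an edge between its two cells. Under a good coloring, each cell has probability at most $3/(dW)\le4\Lambda^3/d$. If a component has more than $\ell$ edges, then some $\ell+1$ samples can be ordered so that each after the first shares a cell with an earlier one. This has probability at most
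$$N^{\ell+1}\big(8\ell\Lambda^3/d\big)^\ell\le\Lambda^{-6}.$$
So under either mixture, all components have at most $\ell$ edges with probability at least $0.98$.

It remains to show that each such dataset has the same probability under both mixtures. The factor $W^N$ in $\nu$ cancels the factor $W^{-N}$ in the likelihood. What is left is an expectation over independent colors, and it is nonzero only when each component has a single color. Up to a constant that does not depend on $\eta$, it is therefore a product over components. A component with $v$ cells and $t$ samples, of which $i$ are treated, contributes
$$2^{-(t-i)}\sum_cp_c^{\,v}\,w_c(1)^i\,w_c(0)^{t-i}\;\mathbf 1\{\text{all its treated outcomes equal }(1+\eta\sigma_c)/2\}.$$
If $i=0$, this does not involve $\eta$. If two treated outcomes differ, it is zero. Otherwise the indicator is $(1\pm\eta\sigma_c)/2$. Since $2\le v\le t+1$, the term containing $\eta$ vanishes by (D2). ∎

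We now prove the theorem. Perturb the tables of each of the finitely many models so that they become positive and faithful to (4). Take the perturbation small enough to preserve overlap, and to change both $\tau$ and the law of $N$ samples by at most $0.01$. The resulting models lie in $\mathcal M(b,k)$ whenever $s+2m+1\le b$ and $s+h\le k$. They share one DAG, so they give the same oracle answers.

Draw $\eta$ uniformly and $\chi$ from $\nu$. With probability at least $0.99$ we have $\eta\tau\ge0.07$, so a successful learner recovers $\eta$ with probability at least $0.66$. The two mixtures are within distance $0.04$, so no test succeeds with probability above $0.52$. Consequently
$$N_{XY}(b,k)>d^{\ell/(\ell+1)}/\Lambda^6.\tag{5}$$

For $k=1$, use the two-color design with $s=0$ and $m=\lfloor(b-1)/2\rfloor$. Then (5) gives $\Omega(2^{b/4})$.

The general bound is trivial for $k\le4$. For $k\ge5$, choose
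$$h=\min\{k,\lceil\log_2(12b)\rceil\},\qquad\ell=\lfloor2^h/12\rfloor,\qquad s=k-h,\qquad m=\lfloor(b-1-s)/2\rfloor.$$
Then $\log_2d\ge(b+k-h)/2-1$, and both $h$ and $\log\Lambda$ are $O(\log b)$. Moreover,
$$\frac{\log_2d}{\ell+1}\le\frac{12b}{2^h}\le\frac{12b}{2^k}+1.$$
Substituting in (5) completes the proof. ∎

### B.4 Proof of Theorem 3

Apply Lemma 3 with $s=0$, $m=b-2$ and $\ell=b$, and keep only the marginal distribution of $(\mathbf P,X,Y)$. Dropping variables cannot increase total variation distance. In this marginal, $\pi(\mathbf p)=\Pr(X=1\mid\mathbf p)$ equals $w_c(1)/w_c\in[1/4,1/2]$, where $c$ is the color of $\mathbf p$.

Realize the same marginal on a new DAG. It is complete on $\mathbf P$ and has the further edges
$$\mathbf P\to C\to X\leftarrow S,\qquad\mathbf P\cup\{X\}\to Y,$$
where $C$ is a single bit. Set $\Pr(C=1\mid\mathbf p)=4\pi(\mathbf p)-1$ and $\Pr(X=1\mid C,S)=(1+C)/4$. Keep the law of $\mathbf P$ and the mechanism of $Y$, so that $\tau$ is unchanged.

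After perturbation, $(S,\{C\})$ is a certificate, $|\mathbf B|=b$ and $MB(Y)=\mathbf P\cup\{X\}$. The argument that gave (5) now gives $N_Y(b,1)>2^{b-3}/\Lambda^6$, where $\Lambda=(36b)^6$. Finally, $\mathcal M(b,1)\subseteq\mathcal M(b,k)$. ∎

### B.5 Proof of Theorem 4

We first show that Step 3 lists a useful pair.

**Lemma 4.** Every set listed in Step 3 satisfies (1). Some listed pair $(\mathbf Q_0,\mathbf P_0)$ has $|\mathbf Q_0|+|\mathbf P_0|\le b+k$, and for each $x$ its matrix $\big(\Pr(\mathbf P_0=p,\mathbf Q_0=q,X=x)\big)_{p,q}$ has rank at most $r$.

*Proof.* For an ancestral set $\mathbf A$ of $\mathcal G'$, let $H_{\mathbf A}$ be the undirected graph on $\mathbf A$ that joins the endpoints of every collider path in $\mathcal G'[\mathbf A]$. Richardson (2003) proved that $\mathbf K$ m-separates $\mathbf I$ and $\mathbf J$ in $\mathcal G'$ exactly when it separates them in $H_{An(\mathbf I\cup\mathbf J\cup\mathbf K)}$. Since $H_{\mathbf A}$ grows with $\mathbf A$, separation in $H_{\mathbf A}$ for any larger ancestral set also implies m-separation.

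Suppose that $Y\notin\mathbf K$, and that either $X\in\mathbf K$ or $Y\notin\mathbf I\cup\mathbf J$. Then any path that uses $X\to Y$ is blocked, at the non-collider $X$ or at the childless collider $Y$. In these cases m-separation in $\mathcal G'$ agrees with m-separation in $\mathcal G$, and hence with independence. Every independence used below has this form.

*Pruning preserves admissibility.* Let $\mathbf D$ be admissible, and let $\mathbf D'=\mathbf D\setminus\{V\}$. We apply the graphoid rules to m-separation in $\mathcal G'$. If $X\perp V\mid\mathbf D'$, contraction shows that $\mathbf D'$ separates $X$ from $\{V,Y\}$. If $Y\perp V\mid\mathbf D'\cup\{X\}$, intersection shows that it separates $Y$ from $\{V,X\}$. So the final $\mathbf D$ is admissible, and every listed set satisfies (1).

*Pruning ends inside $\mathbf A_0=An(\{X,Y\})$.* Otherwise, let $V$ be the last member of $\mathbf D\setminus\mathbf A_0$ in a topological order, and let $\mathbf A=An(\mathbf D\cup\{X,Y\})$. Then $V$ has no child in $\mathbf A$. Two collider paths ending at $V$ thus join into a collider walk, which shortens to a collider path. Hence the neighbors of $V$ in $H_{\mathbf A}$ are pairwise adjacent. It follows that $\mathbf D\setminus\{V\}$ still separates $X$ from $Y$ in $H_{\mathbf A}$. It therefore separates $V$ from at least one of them, and Step 2 would delete $V$.

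*The pair.* Let $H=H_{\mathbf A_0}$. Let $\mathbf Q_0$ and $\mathbf P_0$ be the neighborhoods of $X$ and $Y$ in $H$. Take a certificate $(S^*,\mathbf Z^*)$ of size at most $k$, and put $\mathbf C=\mathbf Z^*\cap\mathbf A_0$. Both $\mathbf C$ and $\mathbf D$ separate $X$ from $Y$ in $H$. In particular, $X$ and $Y$ are not adjacent in $H$, and $\mathbf Q_0\cap\mathbf P_0\subseteq\mathbf C$. Collider paths in $\mathcal G'$ are collider paths in $\mathcal G$, so $\mathbf Q_0\cup\mathbf P_0\subseteq\mathbf B$. This gives the size bound.

In $H$, a neighborhood separates its node from all remaining nodes. Also, any separator $\mathbf K$ of $X$ and $Y$ separates $\{X\}\cup(\mathbf Q_0\setminus\mathbf K)$ from $\{Y\}\cup(\mathbf P_0\setminus\mathbf K)$. With $\mathbf K=\mathbf D$, these two facts give $\mathbf Q_0\succeq\mathbf D$, $\mathbf D\succeq\mathbf P_0$ and $\mathbf Q_0\succeq\mathbf P_0$. With $\mathbf K=\mathbf C$, the second gives
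$$\Pr(p,q,x)=\sum_{\mathbf c}\Pr(\mathbf c)\Pr(p\mid\mathbf c)\Pr(q,x\mid\mathbf c),$$
a sum of at most $2^k$ matrices of rank one. ∎

By faithfulness, every test in Steps 1–3 reduces to tests between $X$ or $Y$ and one member of $\mathbf B$. The conditioning sets are subsets of $\mathbf B\cup\{X\}$, so there are $O(b2^b)$ distinct tests.

Some listed set has size at most $\beta$. If Step 4 applies, Lemma 1 therefore gives $O(2^{\beta-\Delta})$ samples. Otherwise $\Delta\ge8$, which implies $r\le b$. Both $\mathbf Q_0$ and $\mathbf P_0$ then have size greater than $\beta-\Delta$, and hence less than $\beta+\Delta$. We now specify and analyze Step 5.

Keep only the listed pairs in which both sets have size at most $\beta+\Delta$. Put
$$d=2^{\beta+\Delta},\qquad R=\frac{d^{1/(8r+5)}}{2\cdot10^4},\qquad\theta=\frac Rd,\qquad n=\lceil1/\theta\rceil.$$
Since $d^{1/(8r+5)}\ge2^{2\Delta}\ge2^{16}$, we have
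$$R\ge1,\qquad(2\cdot10^4R)^{8r+4}\le n=O(2^{\beta-\Delta}).\tag{6}$$

**Splitting frequent values.** Draw $O(bn)$ preliminary samples. For each retained pair, split every value of $\mathbf P$ or $\mathbf Q$ with empirical frequency $\hat f$ into $\max\{1,\lceil2\hat f/\theta\rceil\}$ cells. In later samples, assign the value to one of its cells uniformly, independently for $\mathbf P$ and $\mathbf Q$. Each side then has at most $d+2/\theta\le3d$ cells.

By a Chernoff bound and a union bound, with probability at least $0.9$ every value of probability $f>\theta$ has $\hat f\ge f/2$. On this event every cell has probability at most $\theta$, and we condition on it. Splitting preserves (1), the independences in $\mathbf Q\succeq\mathbf P$, and the rank in Lemma 4.

**An error bound valid for every pair.** Fix an arm $x$ and a retained pair. Define three matrices, indexed by the cells $p$ of $\mathbf P$ and $q$ of $\mathbf Q$:
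$$J_{pq}=\Pr(p,q),\qquad M_{pq}=\Pr(p,q,X=x),\qquad F_{pq}=\Pr(p,q,X=x,Y=1).$$
Their row and column sums are at most $\theta$. Let $u=J\mathbf 1$ and $\mu_p=E[Y\mid x,p]$. Then $\psi_x=\mu^\top u$. Since $Y$ is independent of $q$ given $(p,X)$, we also have $\mu^\top M=\mathbf 1^\top F$.

Put $\Gamma=MM^\top/\theta^2$, and define
$$a_j=\mu^\top\Gamma^ju=\theta^{-2j}\,\mathbf 1^\top FM^\top(MM^\top)^{j-1}J\mathbf 1\qquad(1\le j\le r),$$
$$e_j=\theta^{-1}u^\top\Gamma^ju=\theta^{-2j-1}\,\mathbf 1^\top J^\top(MM^\top)^jJ\mathbf 1\qquad(0\le j\le2r).$$
For $\gamma=(\gamma_0,\dots,\gamma_r)$ with $\gamma_0=1$, let $v_\gamma=\sum_j\gamma_j\Gamma^ju$. This vector has the form $u-Mf$, the imbalance left by weights $f$ on the cells of $\mathbf Q$. Define
$$I(\gamma)=3d\,\|v_\gamma\|_2^2=3R\sum_{i,j}\gamma_i\gamma_j\,e_{i+j}.$$
Since $\|\mu\|_2^2\le3d$, the Cauchy–Schwarz inequality gives
$$\Big|\psi_x+\sum_{j=1}^r\gamma_ja_j\Big|=|\mu^\top v_\gamma|\le\sqrt{I(\gamma)}.\tag{7}$$
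This bound does not use the rank of $M$.

**Small imbalance is attainable.** Consider $(\mathbf Q_0,\mathbf P_0)$, and let $f^*_q=1/\Pr(X=x\mid q)$. Since $X$ is independent of $p$ given $q$, we have $u=Mf^*$. Overlap gives $\|f^*\|_2\le10\sqrt{3d}$.

Let $s_0=1/(3000d)$. Let $\gamma^*$ be the coefficient vector of
$$\Phi(t)=\prod_{s_i>s_0}\big(1-t\,\theta^2/s_i^2\big),$$
where $s_i$ ranges over the singular values of $M$. There are at most $r$ factors, and $\theta/s_0=3000R$. Hence
$$\|\gamma^*\|_1\le K:=(10^4R)^{2r}.$$
For a singular value $s$ of $M$, the number $\Phi(s^2/\theta^2)$ is zero if $s>s_0$ and lies in $[0,1]$ otherwise. So $\Phi(\Gamma)M$ has operator norm at most $s_0$. Since $v_{\gamma^*}=\Phi(\Gamma)Mf^*$,
$$I(\gamma^*)\le3d\cdot s_0^2\cdot300d=10^{-4}.\tag{8}$$

**Estimating the moments.** Each $a_j$ and $e_j$ has the form $\theta^{-(t-1)}\mathbf 1^\top A_1\cdots A_t\mathbf 1$, where $t\le4r+2$ and each $A_i$ is $J$, $M$, $F$ or a transpose. Replace each $A_i$ by its empirical version $\hat A_i$, computed from a fresh batch of $n$ samples. The error is
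$$\sum_{i=1}^ty_i^\top(\hat A_i-A_i)z_i,\qquad y_i^\top=\theta^{-(i-1)}\mathbf 1^\top\hat A_1\cdots\hat A_{i-1},\qquad z_i=\theta^{-(t-i)}A_{i+1}\cdots A_t\mathbf 1.$$
The entries of $z_i$ lie in $[0,1]$. Bounding the squared conditional mean by Cauchy–Schwarz and adding the conditional variance gives
$$E\big[y_{i+1}(q)^2\mid y_i\big]\le\Big(\frac1\theta+\frac1{n\theta^2}\Big)\sum_pA_i(p,q)\,y_i(p)^2.$$
Since $n\theta\ge1$, induction gives $E\,y_i(p)^2\le2^{i-1}$ for every cell $p$. The $i$th term of the error thus has second moment at most
$$\frac1n\sum_{p,q}A_i(p,q)\,E\,y_i(p)^2\le\frac{2^{i-1}}{n}.$$
The terms are martingale differences, so the mean squared error is at most $2^{4r+2}/n$.

Let $\delta=(10^4R)^{-(4r+2)}$. By (6), the mean squared error is at most $\delta^2/4$. Each estimate is therefore within $\delta$ with probability at least $3/4$. Take medians of $O(b)$ independent repetitions. With probability at least $0.9$, the resulting $\hat a_j$ and $\hat e_j$ are all within $\delta$, for both arms and all of the at most $4^b$ pairs. The same batches serve every moment and every pair, so the total sample size is $O(brn)=O(b^22^{\beta-\Delta})$.

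**The estimate.** For each arm, minimize
$$\hat I(\gamma)=3R\sum_{i,j}\gamma_i\gamma_j\,\hat e_{i+j}$$
over the retained pairs and over all $\gamma$ with $\gamma_0=1$ and $\|\gamma\|_1\le K$. Using a minimizer, return $\hat\psi_x=-\sum_{j=1}^r\gamma_j\hat a_j$.

Throughout this domain, $|\hat I-I|\le3RK^2\delta\le3\cdot10^{-8}$. By (8), the minimizer has $I\le10^{-4}+6\cdot10^{-8}$. By (7),
$$|\hat\psi_x-\psi_x|\le\sqrt{10^{-4}+6\cdot10^{-8}}+K\delta<\frac1{40}.$$
Hence $|\hat\psi_1-\hat\psi_0-\tau|<1/20$ with probability at least $0.8$. ∎
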